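# Characterising linear-optical networks with untrusted input states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer matrix of an $n$-mode linear-optical network can be reconstructed from the output intensities of $O(n)$ coherent inputs, provided that the inputs are known. We ask whether a programmable network can dispense with this knowledge by using its own unknown settings to calibrate the source. It can, and the number of inputs stays linear. First, three generic unknown unitary settings and $2n$ generic unknown inputs are jointly determined by their intensities, up to the unavoidable symmetries. Uniqueness fails almost everywhere with $2n-1$ inputs, and with two settings for any number of inputs. Second, we give an efficient algorithm that uses a constant number of unknown random settings and $O(n)$ randomly erased complex Rademacher patterns. Every pattern may be prepared with an adversarial error of constant relative size, subject to a joint operator-norm bound. The algorithm converges geometrically to the true settings and inputs, up to gauge, and its sensitivity to detector noise does not depend on $n$.

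## Introduction

### Motivation

A linear-optical network (LON) with transfer matrix $M$ turns an input field $\alpha\in\mathbb C^n$ into output intensities $|(M\alpha)_j|^2$. Suess et al. [1] showed that PhaseLift recovers each row of $M$ from $O(n)$ random inputs. Their randomly erased complex Rademacher (RECR) ensemble needs only five modulator levels per mode.

That scheme relies on a trusted distribution network to prepare the inputs. Its authors name the calibration of this network as an overhead, and suggest that the noise tolerance of PhaseLift can absorb preparation errors. However, a preparation error of relative size $\delta$ leaves a term of order $\delta$ in their error bound, even with perfect detectors.

Their experiment has a feature that their analysis does not use. The chip is programmable, and one list of inputs was sent through all settings of a given size. Each setting is therefore also a measurement of the inputs. *Can these unknown settings calibrate the source, at no more than a constant-factor cost?*

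We answer this question affirmatively. Theorem 2 gives the exact number of inputs for the smallest workable number of settings. Theorem 4 gives an efficient and stable reconstruction.

The closest earlier work is self-consistent tomography [5, 6], which also treats both states and measurements as unknown. It exploits the fact that the table of probabilities has rank at most $n^2$. This constraint is empty in our regime, where the table has $O(n)$ rows and columns. Total least squares phase retrieval [7] allows errors in the sensing vectors, but has only one signal with which to correct them. Guarantees for blind calibration concern structured errors, such as unknown gains or sparse calibration parameters [8, 9]. Low-rank phase retrieval [10] assumes known sensing vectors. Work on phaseless rank [11] asks whether a low-rank matrix with given moduli exists. Two-photon characterisation [12] avoids calibrated input phases, but needs non-classical light. We know of no earlier result that recovers settings and inputs jointly from $O(n)$ inputs when the preparation errors have no parametric form.

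### Background: the PhaseLift algorithm

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms, and $\|\cdot\|$ for the length of a vector. The symbols $\circ$ and $|\cdot|$ act entrywise on matrices.

A *RECR matrix* $R=(r_1,\dots,r_m)\in\mathbb C^{n\times m}$ has independent entries. Each is $0$ with probability $1/2$ and is otherwise uniform on $\sqrt2\{\pm1,\pm i\}$. This is the ensemble of [1] with $p=1/2$, scaled to unit variance.

Given data $y_l=|xr_l|^2+\epsilon_l$ about a row vector $x$, PhaseLift [2, 3] minimises $\sum_l|r_l^\dagger Zr_l-y_l|$ over $Z\ge0$. It returns a row $x^\sharp$ such that $x^{\sharp\dagger}x^\sharp$ is a best rank-one approximation of the minimiser.

**Theorem 1** ([1, Propositions 10 and 11]; see also [3, 4]). *Let $R$ be a RECR or standard complex Gaussian matrix with $m\ge Cn$. With probability at least $1-3e^{-cm}$, every Hermitian $Y$ with at most one negative eigenvalue obeys*
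$$\frac1m\sum_l|r_l^\dagger Yr_l|\ge c\|Y\|_2.\tag{1}$$

Whenever (1) holds, applying it to $Z-x^\dagger x$ gives the usual bound
$$\min_\phi\|x^\sharp-e^{i\phi}x\|\le \frac{C\sum_l|\epsilon_l|}{m\|x\|}.\tag{2}$$

## Self-calibrating LON reconstruction

We assume that the source is *reproducible*: its $l$-th command produces the same unknown field $\alpha_l$ for every setting of the chip.

### The number of settings and inputs

Suppose first that the settings $U_s$ are unitary and that nothing is known about the inputs. The data $|U_s\alpha_l|^2$ are unchanged by conjugating everything. They are also unchanged by
$$U_s\mapsto D_sU_sV^\dagger,\qquad \alpha_l\mapsto e^{i\theta_l}V\alpha_l,$$
where $V$ is unitary and each $D_s$ is a diagonal unitary. We call configurations related by these operations *equivalent*.

**Theorem 2.** *Let $n\ge2$. The following hold for almost all unitary settings and almost all inputs $\alpha_1,\dots,\alpha_m$.*

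1. *With three settings and $m\ge2n$, the intensities determine the settings and the inputs up to equivalence.*
2. *With three settings and $m\le2n-1$, an inequivalent triple of settings reproduces the intensities with suitable inputs.*
3. *With two settings and any $m$, a continuum of inequivalent pairs of settings does so.*

For comparison, $2n$ is also the least number of *known* inputs that determines almost every single row [13]. If one of the three settings is known to be the identity, Theorem 2 determines the other two up to input phases, output phases and a joint conjugation.

### Error model and protocol

In practice the source is roughly right. Let $R$ hold the commanded patterns and let $A=(\alpha_1,\dots,\alpha_m)$ hold the fields actually produced. We measure their difference in the *calibration norm*
$$\|E\|_{\rm c}=\max\Big\{\frac{\|E\|_\infty}{\sqrt m},\ \max_l\frac{\|E_l\|}{\sqrt n}\Big\},$$
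where $E_l$ is the $l$-th column of $E$. Since $\|R\|_{\rm c}\approx1$, this is a relative error.

The condition $\|A-R\|_{\rm c}\le\delta$ allows every pattern to be wrong in every mode. For example, it holds with high probability for independent centred errors of size at most $c\delta$ in all $mn$ entries. It excludes a large error that points in one common direction for all patterns.

Stack the monitored rows of all settings into a matrix $M\in\mathbb C^{N\times n}$, scaled so that the rows $M_j$ have length about $\sqrt n$. For such matrices we put $\|M\|_{\rm c}=\|M^\dagger\|_{\rm c}$, with $N$ in place of $m$. The square roots of the measured intensities form the table
$$b=|MA|+\eta,$$
where $\eta$ is detector noise.

The replacement $(M,A)\mapsto(MG^{-1},GA)$ leaves $b$ unchanged, because a linear distortion of the source cannot be told apart from a piece of the network. Row phases of $M$ and column phases of $A$ are also invisible. The linear constraints in the following protocol remove this gauge freedom.

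**Protocol 3** (for recovering $M$ and $A$, with a parameter $\Delta>0$).

1. Apply PhaseLift to each row of $b\circ b$ as if the inputs were $R$. Call the result $M^{(0)}$, and set $A^{(0)}=R$.
2. Let $\mathcal C$ be the convex set of pairs $(\hat M,\hat A)$ such that, for all $j$ and $l$,
$$\|\hat M_j-M^{(0)}_j\|\le\Delta\sqrt n,\qquad \operatorname{Im}\hat M_jM_j^{(0)\dagger}=0,$$
$$\|\hat A-R\|_{\rm c}\le\Delta,\qquad(\hat A-R)R^\dagger=0,\qquad\operatorname{Im}r_l^\dagger\hat A_l=0.$$
3. For $t=0,1,\dots$, let $S^{(t)}$ hold the phases of the entries of $M^{(t)}A^{(t)}$, with any phase at a zero entry. Take $(M^{(t+1)},A^{(t+1)})$ to minimise over $\mathcal C$ the residual
$$\Big\|\operatorname{Re}\Big[\overline{S^{(t)}}\circ\big(\hat MA^{(t)}+M^{(t)}\hat A-M^{(t)}A^{(t)}\big)\Big]-b\Big\|_2 .$$

Each iteration is a semidefinite program of polynomial size. It is a constrained Gauss–Newton step, related to the prox-linear method for ordinary phase retrieval [14].

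### Performance guarantees

**Theorem 4** (Informal version). *Use $O(n)$ RECR patterns and $O(1)$ unknown Haar-random settings. With high probability, Protocol 3 removes every preparation error whose calibration norm is below an absolute constant. After $t$ iterations, the relative error in $M$ and $A$, up to gauge, is at most a constant times the sum of $2^{-t}$ and the relative detector noise. The calibrated inputs can then be used to characterise any further transfer matrix.*

Appendix A contains the exact statement. The order of the number of inputs is optimal, since fewer than $n$ inputs leave some direction unilluminated.

The main difficulty is to show that a change of the network cannot imitate a change of the source. There are $\Theta(n^2)$ possible directions of change and only $\Theta(n^2)$ data, whose phases are strongly dependent. Proposition 8 shows that the two kinds of change act almost orthogonally on the data once the gauge is fixed.

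## Conclusions

A programmable LON can be characterised with a source that is reproducible but not accurately known. Three lossless settings and $2n$ unknown inputs suffice in principle. With constant-factor more data and a rough calibration, the reconstruction is efficient and stable.

These results are theoretical, and we have not optimised or numerically estimated the constants in Theorem 4. We do not know whether an efficient algorithm exists at the threshold of Theorem 2, where no rough calibration is available.

## Appendix A: Recovery guarantee for Protocol 3

**Theorem 5.** *There are absolute constants $\kappa,K\in\mathbb N$ and $\beta,\delta,\Delta,C>0$ with the following property. Put $m=\kappa n$ and $N=K\lceil\beta n\rceil$, and let $R$ be a RECR matrix. Independently, let $W\in\mathbb C^{N\times n}$ be either*

- *$\sqrt n$ times the stack of the first $\lceil\beta n\rceil$ rows of $K$ independent Haar unitaries, or*
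- *a standard complex Gaussian matrix.*

*With probability tending to one as $n\to\infty$, the following holds simultaneously for all $M$, $A$ and $b=|MA|+\eta\ge0$ with*
$$\|M-W\|_{\rm c}\le\delta,\qquad\|A-R\|_{\rm c}\le\delta,\qquad\max_j\|\eta_j\|\le\delta\sqrt{mn}.$$
*There are diagonal unitaries $D,D'$ and an invertible $G$ with $\|G-I\|_\infty\le C\delta$ such that $M_\star=DMG^{-1}$ and $A_\star=GAD'$ obey, for all $t$,*
$$\frac{\|M^{(t)}-M_\star\|_2}{\sqrt{Nn}}+\frac{\|A^{(t)}-A_\star\|_2}{\sqrt{mn}}\le C\Big(2^{-t}+\frac{\|\eta\|_2}{\sqrt{Nmn}}\Big).$$

The protocol receives only $R$ and $b$. The errors may depend arbitrarily on $R$ and $W$.

**Corollary 6.** *On the same event, let $T$ be any matrix with $n$ columns. Apply PhaseLift with inputs $A^{(t)}$ to the rows of $|TA|^2$. The result $T^\sharp$ obeys*
$$\min_{\Lambda}\|T^\sharp-\Lambda TG^{-1}\|_2\le C\|T\|_\infty\frac{\|A^{(t)}-A_\star\|_2}{\sqrt m},$$
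*where $\Lambda$ ranges over diagonal unitaries.*

Noise in these further measurements adds the term (2) to each row. The matrix $G$ is the same for every $T$. Measuring the identity setting therefore determines $G$ up to input phases.

## Appendix B: Proof of Theorem 5

The symbols $C$, $c$ and $O(\cdot)$ involve only absolute constants. We fix the parameters in this order:

1. a small absolute $\varepsilon>0$, on which $C$ and $c$ do not depend;
2. a small $\sigma\le1/4$, and $\tau=\sqrt\sigma/4$;
3. a large $\kappa\ge\varepsilon^{-2}$;
4. a small $\Delta=C_0\delta$, where $C_0$ is a large absolute constant;
5. a small $\beta$, and then a large $K$.

Finally we let $n\to\infty$. Constants $c_\varepsilon$ and $C_\varepsilon$ may depend on $\varepsilon$ and $\sigma$.

### Mathematical preliminaries

Let $\Gamma\in\mathbb C^{N\times n}$ be standard complex Gaussian and independent of $R$, with rows $g_j$.

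**Lemma 7.** *With probability tending to one, the following hold.*

- **(a)** $\|RR^\dagger/m-I\|_\infty\le\varepsilon$, *and* $|r_l^\dagger r_k/n-\delta_{lk}|\le n^{-1/3}$ *for all* $l,k$.
- **(b)** *Any set of at most $\sigma m$ columns of $R$ has operator norm at most $\varepsilon\sqrt m$.*
- **(c)** *Inequality (1) holds with $\|Y\|_1$ in place of $\|Y\|_2$.*
- **(d)** $\frac1m\sum_l\big||r_l^\dagger x|^2-|r_l^\dagger y|^2\big|\le\frac32$ *for all unit vectors* $x,y$.
- **(e)** $\|\sum_l\gamma_lr_lr_l^\dagger\|_2\le2n\|\gamma\|$ *for all $\gamma\in\mathbb C^m$ with $\sum_l\gamma_l=0$.*
- **(f)** *In each row and each column of the array $g_jr_l/\|r_l\|$, at most a fraction $\sigma/2$ of the entries have modulus below $\tau$.*

*Moreover, $\Gamma^\dagger$ obeys (a)–(c) with $N$ in place of $m$.*

*Proof.* Part (a) follows from the covariance bound [15, Theorem 4.6.1] and Bernstein's inequality.

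A fixed set of $k$ columns has norm at most $C(\sqrt n+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ [15, Theorem 4.4.5]. A union bound with $t^2=2\sigma m\ln(e/\sigma)$ gives (b).

Part (c) follows from (1) and the inequalities
$$\|Y\|_1\le\operatorname{tr}Y+2\|Y\|_2,\qquad \operatorname{tr}Y\le\frac1m\sum_l|r_l^\dagger Yr_l|+\varepsilon\|Y\|_1 .$$
These three arguments apply equally to $\Gamma^\dagger$.

An entry $\xi$ of $R$ has $\mathbb E\xi=\mathbb E\xi^2=0$, $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^4=2$. Hence, for Hermitian $Y$,
$$\mathbb E(r_l^\dagger Yr_l)^2=(\operatorname{tr}Y)^2+\|Y\|_2^2.\tag{3}$$
Each summand in (d) therefore has mean at most $\sqrt2$. Bernstein's inequality and a net of constant mesh give (d).

By (3), the centred matrices $\Xi_l=r_lr_l^\dagger-I$ have identity covariance on the $n^2$-dimensional space of Hermitian matrices. By (a), their Gram matrix has diagonal entries at most $2n^2$. Its off-diagonal part $H$ obeys
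$$\mathbb E\operatorname{tr}H^4\le m^4n^2+2m^3\,\mathbb EH_{12}^4\le m^4n^2+Cm^3n^4=o(n^8).$$
The first term counts cycles with four distinct indices, and the second counts the rest. Thus $\|H\|_\infty\le n^2$ with probability tending to one. This gives (e), because $\sum\gamma_lr_lr_l^\dagger=\sum\gamma_l\Xi_l$ when $\sum\gamma_l=0$.

In (f), each entry has modulus below $2\tau$ with probability at most $4\tau^2=\sigma/4$. The entries of a column are independent, so Hoeffding's inequality applies. For a row, majorise the indicator of $[0,\tau]$ by a $\tau^{-1}$-Lipschitz function with values in $[0,1]$ that vanishes beyond $2\tau$. By (a), its average along the row is a $2/(\tau\sqrt n)$-Lipschitz function of $g_j$. Gaussian concentration bounds the failure probability of each row by $e^{-c_\varepsilon n}$. ∎

We next reduce to Gaussian settings. Split $\Gamma$ into $K$ blocks $\Gamma_s$ of $\lceil\beta n\rceil$ rows. In the Haar case we may realise the blocks of $W$ as
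$$(\Gamma_s\Gamma_s^\dagger/n)^{-1/2}\Gamma_s=(I+E_s)\Gamma_s .$$
With probability tending to one, $\|E_s\|_\infty\le C\sqrt\beta$ and $\|\Gamma_s\|_\infty\le2\sqrt n$ for all $s$. Then $W-\Gamma=\operatorname{diag}(E_s)\,\Gamma$ has calibration norm at most $C\sqrt\beta\le\delta$. In both cases we may therefore assume
$$\|M-\Gamma\|_{\rm c}\le2\delta.$$

For a row $g\in\mathbb C^n$ and a vector $w\in\mathbb C^m$, define
$$z_l=\frac{gr_l}{\|r_l\|},\qquad q_l=\frac{\bar z_l^{\,2}}{|z_l|^2},\qquad Q_gw=\sum_lq_lw_l\,r_l .$$
Let $\mathcal V=\{v\in\mathbb C^{n\times m}:vR^\dagger=0\}$.

**Proposition 8.** *With probability tending to one, every $v\in\mathcal V$ obeys*
$$\sum_j\|Q_{g_j}(g_jv)\|^2\le C\varepsilon^2Nm\|v\|_2^2 .$$

We postpone the proof to Appendix C. The rest of this appendix is deterministic and assumes all the events above.

### Fixing the gauge

**Lemma 9.** *There are $D,D',G$ as in Theorem 5 such that $(M_\star,A_\star)\in\mathcal C$ and $\|M_\star-D\Gamma\|_{\rm c}\le\Delta$.*

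*Proof.* Let $\omega=C_1\delta$ with $C_1$ a large absolute constant. For $\theta\in[-\omega,\omega]^m$, put $\Theta=\operatorname{diag}\theta$ and
$$G_\theta=RR^\dagger(Ae^{i\Theta}R^\dagger)^{-1}.$$
By (a), in operator norm,
$$G_\theta=I-iR\Theta R^\dagger/m+O(\delta+\omega^2+\varepsilon\omega).$$
Consequently
$$\psi_l(\theta):=-\arg(r_l^\dagger G_\theta\alpha_l)=\frac1m\sum_k\theta_k\frac{|r_k^\dagger r_l|^2}{\|r_l\|^2}+O(\delta+\omega^2+\varepsilon\omega).$$
By (d), any two of the $\psi_l$ differ by at most $\frac32\omega+O(\delta+\omega^2+\varepsilon\omega)\le2\omega$. Subtracting $\frac12(\max_l\psi_l+\min_l\psi_l)$ from each coordinate of $\psi$ thus gives a continuous map of the cube into itself.

Take a Brouwer fixed point $\theta$, and set $G=G_\theta$ and $D'=e^{i\Theta}$. Then $A_\star R^\dagger=RR^\dagger$, and the numbers $r_l^\dagger(A_\star)_l$ all have the same argument. Their sum is $\operatorname{tr}RR^\dagger>0$, so they are positive. Also, $\|A_\star-R\|_{\rm c}$ and $\|MG^{-1}-\Gamma\|_{\rm c}$ are $O(\delta)$.

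Row $j$ of $b$ is within $C\delta\sqrt{mn}$ of $|M_jG^{-1}R|$. Their entrywise squares therefore differ by at most $C\delta mn$ in $\ell_1$. By (2), $M_j^{(0)}$ is within $C\delta\sqrt n$ of a phase multiple of $M_jG^{-1}$. Choose $D_{jj}$ to be the optimal phase, which makes the inner product of the two rows real. All constraints now hold if $C_0$ is large. ∎

The conclusions of Lemma 7 and Proposition 8 are unchanged by row phases, so we replace $\Gamma$ by $D\Gamma$.

### Linearisation

Call $(u,v)$ *admissible* if $(M_\star+u,A_\star+v)\in\mathcal C$. In that case $v\in\mathcal V$, and all rows $u_j$ and columns $v_l$ have length at most $2\Delta\sqrt n$. Let $S$ hold the phases of $\Gamma R$, and define
$$L(u,v)=\operatorname{Re}[\bar S\circ(uR+\Gamma v)],\qquad e(u,v)=\sqrt m\|u\|_2+\sqrt N\|v\|_2 .$$

**Lemma 10.** *Every admissible pair obeys $\|L(u,v)\|_2\ge c\,e(u,v)$.*

*Proof.* The phase constraint gives $|\operatorname{Im}u_jg_j^\dagger|\le2\Delta\sqrt n\|u_j\|$. The matrix $Y=g_j^\dagger u_j+u_j^\dagger g_j$ has at most one negative eigenvalue, and
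$$\|Y\|_2^2=2\|g_j\|^2\|u_j\|^2+2\operatorname{Re}\big[(u_jg_j^\dagger)^2\big]\ge\|g_j\|^2\|u_j\|^2 .$$
Since $r_l^\dagger Yr_l=2|g_jr_l|\,L(u,0)_{jl}$, part (c) and Cauchy–Schwarz give
$$cm\|g_j\|\|u_j\|\le2\|g_jR\|\,\|L(u,0)_j\|.$$
Hence $\|L(u,0)\|_2\ge c\sqrt m\|u\|_2$. The same argument on columns, with $Y=r_lv_l^\dagger+v_lr_l^\dagger$, gives $\|L(0,v)\|_2\ge c\sqrt N\|v\|_2$.

The identity $2\operatorname{Re}x\operatorname{Re}y=\operatorname{Re}(x\bar y+xy)$ yields
$$2\langle L(u,0),L(0,v)\rangle=\operatorname{Re}\operatorname{tr}(uRv^\dagger\Gamma^\dagger)+\operatorname{Re}\sum_ju_j\,Q_{g_j}(g_jv).$$
The trace vanishes because $v\in\mathcal V$. By Proposition 8, the sum has modulus at most $C\varepsilon\sqrt{Nm}\|u\|_2\|v\|_2$. The claim follows for small $\varepsilon$. ∎

As in ordinary phase retrieval (compare [16]), a small perturbation changes few phases appreciably. Here we need to control the changes along rows and columns at once.

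**Lemma 11.** *Let $(u,v)$ and $(u',v')$ be admissible, and let $S'$ hold the phases of $X'=(M_\star+u')(A_\star+v')$. Then*
$$\|(S'-S)\circ(uR+\Gamma v)\|_2\le C\varepsilon\big(e(u,v)+e(u',v')\big).$$

*Proof.* With $A'=A_\star+v'$, write
$$X'-\Gamma R=u'A'+(M_\star-\Gamma)A'+\Gamma(A'-R).$$
All three terms have rows of length at most $C\Delta\sqrt{mn}$. The last two have columns of length at most $C\Delta\sqrt{Nn}$. Call column $l$ *exceptional* if $\|u'A'_l\|>\sqrt{\Delta Nn}$.

Let $\mathcal B$ be the set of entries where $|S'-S|>\varepsilon$. We have $|S'-S|\le2|X'-\Gamma R|/|\Gamma R|$. So an entry of $\mathcal B$ either is counted in (f) or has $|X'-\Gamma R|\ge\varepsilon\tau\sqrt n/4$. Thus $\mathcal B$ occupies at most a fraction
$$\sigma/2+C\Delta/(\varepsilon\tau)^2\le\sigma$$
of each row and of each non-exceptional column.

Entries outside $\mathcal B$ contribute at most $C\varepsilon\,e(u,v)$. By (b), the restriction of $uR$ to $\mathcal B$ has norm at most $\varepsilon\sqrt m\|u\|_2$. Likewise, the restriction of $\Gamma v$ to the part of $\mathcal B$ in non-exceptional columns has norm at most $\varepsilon\sqrt N\|v\|_2$.

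In an exceptional column,
$$\|\Gamma v_l\|\le4\Delta\sqrt{Nn}\le4\sqrt\Delta\,\|u'A'_l\|.$$
Together these columns of $\Gamma v$ have norm at most $8\sqrt{\Delta m}\|u'\|_2\le\varepsilon\,e(u',v')$. ∎

*Proof of Theorem 5.* Let $(u',v')$ be the offset of the current iterate from $(M_\star,A_\star)$, and let $(u,v)$ be admissible. Abbreviate $e=e(u,v)$ and $e'=e(u',v')$. Put $X=M_\star A_\star$, so that $b=|X|+\eta$. In the notation of Lemma 11, step 3 of the protocol minimises the norm of
$$J(u,v)=\operatorname{Re}\big[\overline{S'}\circ\big(X+uA'+M_\star v+u'(v-v')\big)\big]-|X|-\eta .$$

The matrix $uA'+M_\star v+u'(v-v')$ differs from $uR+\Gamma v$ by at most $2\Delta(e+e')$ in Frobenius norm. This uses $\|v-v'\|_\infty\le2\Delta\sqrt m$.

Let $S_\star$ hold the phases of $X$. Entrywise,
$$0\le|X|-\operatorname{Re}(\overline{S'}X)=\tfrac12|X||S'-S_\star|^2\le\big(|S'-S|+|S_\star-S|\big)\,|X'-X|.$$
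Moreover, $X'-X$ is within $\Delta e'$ of $u'R+\Gamma v'$. Apply Lemma 11 to $S'$, and also to $S_\star$, which corresponds to offset zero. We obtain
$$\|J(u,v)-L(u,v)+\eta\|_2\le C\varepsilon(e+e').$$

Now let $(u,v)$ be the minimiser. Since $(0,0)$ is admissible by Lemma 9,
$$\|J(u,v)\|_2\le\|J(0,0)\|_2\le\|\eta\|_2+C\varepsilon e'.$$
Lemma 10 then gives $ce\le2\|\eta\|_2+C\varepsilon(e+2e')$. For small $\varepsilon$, this implies
$$e\le e'/2+C\|\eta\|_2 .$$
Initially $e\le2\Delta\sqrt{Nmn}$. Iterate and divide by $\sqrt{Nmn}$. ∎

*Proof of Corollary 6.* For a unit vector $y$, Cauchy–Schwarz gives
$$\sum_l\big||y^\dagger A^{(t)}_l|^2-|y^\dagger r_l|^2\big|\le C\Delta m.$$
Expanding $Y$ in eigenvectors shows that (c) holds for $A^{(t)}$ with half the constant. So (2) holds for these inputs.

For a row $x$ of $TG^{-1}$, the data are $|xA_\star|^2$. They differ from $|xA^{(t)}|^2$ in $\ell_1$ by at most $C\sqrt m\,\|x\|\,\|x(A^{(t)}-A_\star)\|$. Apply (2), square and sum over the rows. Zero rows are recovered exactly by (c). ∎

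## Appendix C: Proof of Proposition 8

Fix $R$ obeying Lemma 7(a)–(e), and let $g$ be a standard complex Gaussian row.

### Second moments

We claim that, for fixed $w\in\mathbb C^m$ and $v\in\mathcal V$,
$$\mathbb E\|Q_gw\|^2\le Cn\|w\|^2,\qquad\mathbb E\|Q_g(gv)\|^2\le Cn\|v\|_2^2.\tag{4}$$

Write $v_l=\gamma_lr_l+v_l^\perp$ with $v_l^\perp\perp r_l$. Since $q_lz_l=\bar z_l$,
$$Q_g(gv)=\Big(\sum_l\gamma_lr_lr_l^\dagger\Big)g^\dagger+\sum_lq_l\,(gv_l^\perp)\,r_l .$$

The first term has second moment $\|\sum_l\gamma_lr_lr_l^\dagger\|_2^2$. The numbers $\gamma'_l=r_l^\dagger v_l/n$ sum to zero because $v\in\mathcal V$. So (e) gives $\|\sum_l\gamma'_lr_lr_l^\dagger\|_2\le C\sqrt n\|v\|_2$. By (a), replacing $\gamma'$ by $\gamma$ changes this norm by at most
$$\|R\|_\infty\max_l\|r_l\|\,\|\gamma-\gamma'\|\le C\sqrt m\,n^{-1/3}\|v\|_2\le\sqrt n\|v\|_2 .$$

It remains to bound $\sum_lF_lr_l$, where $F_l=q_l\,gv_l^\perp$ or $F_l=q_lw_l$. We use the complex Wiener chaos decomposition [17]. It splits $L^2(g)$ into orthogonal spaces spanned by the Hermite polynomials of bidegree $(p,p')$. Each space is canonically isometric to $\operatorname{Sym}^p\mathbb C^n\otimes\overline{\operatorname{Sym}^{p'}\mathbb C^n}$.

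Under $z_l\mapsto e^{i\theta}z_l$, the function $q_l$ is multiplied by $e^{-2i\theta}$. It is therefore a sum of Hermite polynomials in $z_l$ of bidegrees $(k,k+2)$. The factor $gv_l^\perp$ is complex-linear and independent of $z_l$. Hence each component of $F_l$ has the form
$$a\otimes\overline{(r_l/\|r_l\|)}^{\,\otimes p'},\qquad p'\ge2.$$
With $\rho_{lk}=|r_l^\dagger r_k|/(\|r_l\|\|r_k\|)$, Cauchy–Schwarz over the components gives
$$|\mathbb E\bar F_lF_k|\le\rho_{lk}^2\|F_l\|_{L^2}\|F_k\|_{L^2}.$$
By (a), for large $n$,
$$\sum_k\rho_{lk}^3\le1+Cn^{-1/3}\sum_k\rho_{lk}^2\le1+Cn^{-1/3}\kappa\le2.$$
Therefore
$$\mathbb E\Big\|\sum_lF_lr_l\Big\|^2\le2n\sum_{l,k}\rho_{lk}^3\|F_l\|_{L^2}\|F_k\|_{L^2}\le4n\sum_l\|F_l\|_{L^2}^2 .$$
This proves (4). Recall that $n\le\varepsilon^2m$.

### Concentration for one row

Put $h=2/\sqrt\sigma$. Let $w$ be either a fixed unit vector, or $gv$ with $v\in\mathcal V$ and $\|v\|_2\le1$. Its Lipschitz constant $\lambda$ as a function of $g$ is $0$ or $\|v\|_\infty$, respectively. We claim that
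$$\|w\|\le h\quad\Longrightarrow\quad\|Q_gw\|\le C\varepsilon\sqrt m\,(1+\|w\|)\tag{5}$$
fails with probability at most $2\exp(-c_\varepsilon\min\{n,\lambda^{-2}\})$.

Let $\varphi(z)=\bar z^2/\max\{|z|,\tau\}^2$, and let $\chi$ be the projection onto the disc of radius $h\sqrt{2/(\sigma m)}$. Define
$$\tilde Q=\sum_l\varphi(z_l)\chi(w_l)r_l .$$
The function $\varphi$ is bounded by one and is $C/\tau$-Lipschitz. The map $g\mapsto(z_l)_l$ is $2\sqrt{m/n}$-Lipschitz. So $\tilde Q$ is $C_\varepsilon\sqrt m\,(n^{-1/2}+\lambda)$-Lipschitz in $g$.

As in the proof of (f), with probability at least $1-e^{-c_\varepsilon n}$ at most $\sigma m/2$ indices have $|z_l|<\tau$. If $\|w\|\le h$, then $\chi$ alters at most $\sigma m/2$ coordinates. When both hold, (b) gives
$$\|\tilde Q-Q_gw\|\le2\varepsilon\sqrt m\|w\|.$$
Together with (4) and Markov's inequality, this shows that the median of $\|\tilde Q\|$ is at most $C\varepsilon\sqrt m$. Gaussian concentration at deviation $\varepsilon\sqrt m$ proves the claim.

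We now remove the dependence on $\lambda$. Split $v=v'+v''$ by its singular value decomposition, where $v'$ carries the $\lfloor\zeta n\rfloor$ largest singular values. Then $v''\in\mathcal V$ and $\|v''\|_\infty^2\le1/(\zeta n)$.

Apply (5) to $gv''$ and to each point of a $\frac12$-net of the unit sphere in the row space of $v'$. The net has at most $5^{2\zeta n}$ points, so the union bound succeeds for a small $\zeta=\zeta(\varepsilon,\sigma)$. The net gives $\|Q_g(gv')\|\le C\varepsilon\sqrt m\|gv'\|$. Since $gv'\perp gv''$, both vectors have length at most $\|gv\|$.

Thus, for every fixed unit $v\in\mathcal V$, statement (5) with $w=gv$ fails with probability at most $e^{-c'_\varepsilon n}$.

### Summing over the rows

Fix a unit $v\in\mathcal V$. The rows $g_j$ are independent, so the probability that (5) fails for at least $\sigma N/2$ of them is at most $2^Ne^{-c'_\varepsilon\sigma nN/2}$. For large $K$, this permits a union bound over a $\frac12$-net of the unit sphere of $\mathcal V$, which has at most $5^{2mn}$ points.

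Take $v$ in the net, and assume that $\Gamma^\dagger$ obeys (a) and (b). Since $\|\Gamma v\|_2^2\le2N$, at most $2N/h^2=\sigma N/2$ rows have $\|g_jv\|>h$. The conclusion of (5) therefore holds outside a set $\mathcal J$ of at most $\sigma N$ rows.

On $\mathcal J$, use $\|Q_gw\|\le2\sqrt m\|w\|$ and property (b) of $\Gamma^\dagger$. This gives
$$\sum_j\|Q_{g_j}(g_jv)\|^2\le C\varepsilon^2m\sum_{j\notin\mathcal J}(1+\|g_jv\|)^2+4m\varepsilon^2N\le C\varepsilon^2Nm .$$
The left side is a squared seminorm in $v$. Passing from the net to the whole sphere costs a factor of four. ∎

## Appendix D: Proof of Theorem 2

Equivalence lets us take $U_1=I$, and the intensities reveal the lengths of the inputs. The configuration space is then the compact connected manifold
$$\mathcal P=\mathcal F^2\times(\mathbb{CP}^{n-1})^m,$$
where $\mathcal F$ is $U(n)$ modulo row phases. The remaining symmetry group $\mathcal G$ is generated by conjugation and by diagonal unitaries $V$ modulo scalars.

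The normalised intensities define a real-analytic map $F$ from $\mathcal P$ to an affine space $\mathcal E$ of dimension $3m(n-1)$. For $m=2n-1$,
$$\dim\mathcal P-\dim\mathcal G=(n-1)(2n+2m-1)=\dim\mathcal E.$$

### Local identifiability

**Lemma 12.** *For $m=2n-1$, the map $F$ is a submersion almost everywhere.*

*Proof.* By analyticity it suffices to find one such point. Number the modes $0,\dots,n-1$, and represent each input by a vector $z$ with $z_0=1$ and nonzero entries. Put $w=\bar z$.

The first setting measures exactly the moduli $|z_j|$. We may therefore fix them, and show that the other variables control outputs $1,\dots,n-1$ of the other two settings.

Take $U_2=e^{i\mu H}$ and $U_3=e^{i\mu H'}$, with $H,H'$ Hermitian and zero on the diagonal. Then
$$|(e^{i\mu H}z)_j|^2=|z_j|^2+i\mu f_j(H)+O(\mu^2),\qquad f_j(H)=\sum_{k\ne j}(H_{jk}w_jz_k-H_{kj}z_jw_k).$$
For small $\mu$, it suffices to consider the values $f_j(H),f_j(H')$, for $j\ge1$ and all inputs. We show that their derivative with respect to $H$, $H'$ and the input phases is surjective somewhere.

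The derivative in the $j$-th phase is $i(z_j\partial_{z_j}-w_j\partial_{w_j})$. So the Jacobian is polynomial in $H,H',z,w$. The physical values are Zariski dense, and we may treat all these entries as independent complex variables.

Choose $H_{0j}=H'_{j0}=1$ for $j\ge1$, with all other entries zero. Then $(f_j(H),f_j(H'))=(-z_j,w_j)$. The $j$-th phase of an input moves only this pair, in the direction $(z_j,w_j)$.

After quotienting by these directions, we need the following. The map that sends zero-diagonal matrices $(P,Q)$ to the values of
$$E_j=w_jf_j(P)-z_jf_j(Q),\qquad 1\le j\le n-1,$$
at $m$ suitable points $(z,w)$ must be surjective.

Replace $(z_j,w_j)$ by $(t^{-j}z_j,t^jw_j)$ and rescale the entries of $P$ and $Q$. This turns $E_j$ into
$$t^jw_jf_j(P)-t^{-j}z_jf_j(Q).$$
Divide each column of the resulting matrix by its lowest power of $t$, and let $t\to0$. For $1\le j<k$, the variables $P_{jk},P_{kj}$ survive only in $E_j$, and $Q_{jk},Q_{kj}$ survive only in $E_k$. Variables with an index $0$ already occur in just one $E_j$.

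The limit is block diagonal. Up to sign and repetition, the columns of block $j$ are the values of the monomials
$$w_j^2,\quad z_jw_j,\quad z_j^2;\qquad w_j^2z_k,\quad z_jw_jw_k\quad(k>j);\qquad z_jw_jz_k,\quad z_j^2w_k\quad(1\le k<j).$$
These are $3+2(n-2)=2n-1$ distinct monomials. At $2n-1$ generic points every block therefore has full row rank. Surjectivity persists for small $t\ne0$. ∎

### The variety of intensity patterns

For $U=(I,U_2,U_3)$, define
$$\Phi_U:\mathbb P^{n-1}\times\mathbb P^{n-1}\dashrightarrow\mathbb P^{3n-1},\qquad(z,w)\mapsto\big[(U_sz)_j(\bar U_sw)_j\big]_{s,j}.$$
The closure $\mathcal X_U$ of its image depends only on the equivalence class of $U$. Call $U$ *regular* if all minors of $U_2$ are nonzero and $\Phi_U$ is birational onto $\mathcal X_U$.

**Lemma 13.** *Almost every $U$ is regular and determines almost every input from its intensities. If $U$ and $\tilde U$ are regular and $\mathcal X_U=\mathcal X_{\tilde U}$, then they are equivalent.*

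*Proof.* Suppose all minors of $U_2$ are nonzero. Then any $n$ of the $2n$ rows of $I$ and $U_2$ are independent. A nonzero $z$ annihilates at most $n-1$ of them, and likewise $w$ for the conjugate rows. So the first $2n$ coordinates of $\Phi_U$ have no common zero. They are sections of the ample bundle $\mathcal O(1,1)$ and hence define a finite morphism. The same is true of $\Phi_U$.

Fix a unit vector $z$. Only finitely many other points $(z',w')$ agree with $(z,\bar z)$ on these $2n$ coordinates. Normalise each by $w'^Tz'=1$, and put $Y=zz^\dagger-z'w'^T\ne0$. The third setting separates the two points whenever $U_3YU_3^\dagger$ has a nonzero diagonal entry. This holds for almost every $U_3$.

By Fubini's theorem, for almost every $U$ the fibre through almost every $(z,\bar z)$ is a single point. These points are Zariski dense, so $\Phi_U$ is birational. This proves the first assertion.

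For the second, both $\Phi_U$ and $\Phi_{\tilde U}$ are finite birational maps from a smooth variety. Both are therefore the normalisation of $\mathcal X_U$, and they differ by an automorphism of $\mathbb P^{n-1}\times\mathbb P^{n-1}$. Replacing $U$ by $\bar U$ if necessary, we may assume that it preserves the two factors. Thus there are invertible $G,G'$ with
$$(\tilde U_sGz)_j\,(\overline{\tilde U_s}G'w)_j=(U_sz)_j(\bar U_sw)_j\quad\text{for all }s,j.$$
Comparing linear factors gives $\tilde U_sG=\Lambda_sU_s$ with $\Lambda_s$ diagonal, and $G=\Lambda_1$. Unitarity yields
$$|\Lambda_s|^2U_s=U_s|\Lambda_1|^2.$$
Since $U_2$ has no zero entry, $|\Lambda_1|$ is a scalar. All $|\Lambda_s|$ then equal this scalar, which proves equivalence. ∎

### Counting solutions

*Proof of Theorem 2.* Start with $m=2n-1$. We adapt the parity argument of Hendrickson [18]; see also [19].

We first examine the points of $\mathcal P$ with a nontrivial stabiliser.

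- If a non-scalar diagonal $V$ fixes a point, each input lies in an eigenspace of $V$. Each input then has a zero intensity in the first setting. Such data have codimension at least $m\ge3$.
- If conjugation composed with some $V$ fixes a point, acting with a square root of $V^{-1}$ makes all rows and inputs real. Such data have dimension at most $(n+m)(n-1)$, and hence codimension at least $(n-1)(3n-2)\ge4$.

All these data lie in a closed semialgebraic set $\Sigma$ of codimension at least two. Its complement $\Omega=\mathcal E\setminus\Sigma$ is connected. The induced map
$$F^{-1}(\Omega)/\mathcal G\to\Omega$$
is a proper smooth map between manifolds of equal dimension. Its image is bounded, so its degree modulo two is zero. Every regular value therefore has a finite, even number of preimages.

The critical values, the set $\Sigma$, and the images of configurations with non-regular $U$ together form a null set. This follows from Sard's theorem, Lemma 13 and the equality of dimensions. By Lemma 12, the preimage of this set is null as well.

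So, for almost every configuration, the solutions form a finite and even number of equivalence classes, all with regular settings. By Lemma 13, only one of these classes has settings equivalent to the true $U$.

*Part 2.* The number of classes is even and positive, so some solution has inequivalent settings. It remains a solution when inputs are discarded.

*Part 1.* Let $\tilde U$ be one of the finitely many false candidates. By Lemma 13, $\mathcal X_U$ and $\mathcal X_{\tilde U}$ are distinct irreducible varieties of the same dimension. For almost every further input $\alpha$, the point $\Phi_U(\alpha,\bar\alpha)$ therefore lies outside $\mathcal X_{\tilde U}$. One more input thus eliminates all false candidates, and Lemma 13 then determines the inputs.

*Part 3.* The morphism defined by two settings is finite, as shown in the proof of Lemma 13. Hence the real intensity map $\mathbb{CP}^{n-1}\to\mathbb R^{2n-2}$ is a local diffeomorphism at almost every input. By the implicit function theorem, every unitary near $U_2$ reproduces the data after the $m$ inputs are adjusted. An equivalence class in $U(n)$ has dimension at most $2n-1<n^2$, so a continuum of classes occurs. ∎
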